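# Consensus and Containment from Persistent Graphs: Characterization, Robustness and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear continuous-time consensus over a given family of directed graphs, without any bound on the time between interactions. The integrals of the weights over consecutive intervals are assumed bounded and comparable to combinations of graphs from the family. We characterize the families for which the persistent graph always determines the outcome: each of its root classes reaches agreement, and the other agents approach the convex hull of the agreed values. The condition is a finite test on the graphs alone. A second version is necessary and sufficient for switching with a dwell time and weights in a compact positive interval. If the test is passed and the persistent graph is quasi-strongly connected, then all disturbances below a given envelope are rejected exactly when the integral of the envelope per connectivity period tends to zero. For families containing all two-way links, the test is also necessary for joint connectivity to imply consensus. For such families with a dwell time, the worst-case disturbance gain under a connectivity window $T$ is either $O(T)$ or at least $\exp(cT^{1/d})$. As an application, we show that the cut-balance inequalities are needed only for groups of fewer than half of the agents.

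## 1 Introduction

Local averaging is a basic tool for coordinating a network of agents, and its convergence under switching communication has been studied for decades [2, 3, 4]. Consensus is reached if the union of the graphs over every window of some fixed length is quasi-strongly connected [5, 6]. When no such window is available, the natural object is the *persistent graph*, formed by the arcs whose weights have infinite integral. Its connectivity is necessary for consensus, but Moreau [5] showed that it is not sufficient in directed networks.

The same distinction appears under disturbances. Shi and Johansson [1] asked how much communication is needed to withstand a given amount of noise. For bidirectional graphs with a dwell time, they proved that integral robust consensus is equivalent to connectivity of the persistent graph. The decay is then exponential in the number of times the joint graph has become connected. For directed graphs their result needs a fixed window, and their bound on the gain is exponential in its length.

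Much subsequent work has looked for substitutes for bidirectionality. Cut-balance was treated by Hendrickx and Tsitsiklis [7] and by Touri and Nedić [8]. Martin and Girard [9] let the balance ratio grow slowly, and Martin and Hendrickx [10] required the balance only for bounded integrals of the weights. Arc-balance was introduced in [11] and relaxed in [12]. Charron-Bost [13] allowed one component to be oriented towards a fixed agent. A survey is given in [14]. These are sufficient conditions, each with its own proof. The necessary and sufficient condition of Blondel and Olshevsky [15] concerns a different question, namely whether *every* product from a finite set of stochastic matrices gives consensus.

The aim of this paper is to find all families of topologies for which the persistent graph determines consensus and containment, as it does in the bidirectional case. We obtain a finite combinatorial condition that is necessary and sufficient. In particular, it decides whether any given system of inequalities between sums of bounded integral weights, with an arbitrary fixed ratio, can replace cut-balance. For the families that pass the test, we determine the tolerable disturbance envelopes exactly and the disturbance gain up to a constant factor. For families that fail, we construct counterexamples with unit weights.

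The test uses Boolean matrices with a stabilization operation. This tool goes back to work on distance automata, see Simon [16]. Our version is a labeled form of the Markov monoid of Fijalkow, Gimbert, Kelmendi and Oualhadj [17]. There it gives a partial test for the value 1 problem of probabilistic automata, which is undecidable [18]. The main point here is that the test is exact for our problem. A second ingredient represents a deterministic network with arbitrarily small weights as the mean of a random network whose weights are bounded below.

Section 2 collects notation, and Section 3 states the assumptions and main results. Sufficiency and the robustness estimates are proved in Section 4, and necessity in Section 5. Section 6 treats balance conditions, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Directed Graphs

Let $V=\{1,\dots,N\}$ with $N\ge2$. A graph is a set $G\subseteq V\times V$. The arc $(i,j)$ means that **$i$ listens to $j$**, which is the reverse of the orientation in [1]. A *two-way link* is a graph $\{(i,j),(j,i)\}$ with $i\ne j$.

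Write $I=\{(i,i):i\in V\}$, and let $G^*$ be the reflexive transitive closure of $G$. Put $G^+=G^*\setminus I$ and
$$G(S)=\{j:(i,j)\in G\text{ for some }i\in S\},\qquad G(i)=G(\{i\}).$$
The product $EF$ is defined by $(EF)(i)=F(E(i))$, and $E$ is *idempotent* if $EE=E$.

A set $S$ is *closed* in $G$ if $G(S)\subseteq S$. A *root class* is a minimal nonempty closed set. Every nonempty closed set contains a root class, and a root class that meets a closed set lies in it. Let $r(G)$ be the number of root classes and $R(G)$ their union. The graph is *quasi-strongly connected* (QSC) if $r(G)=1$. Adding arcs preserves this property.

### 2.2 Stochastic Matrices

Let $M$ be row-stochastic. We write $M\ge cE$ if $M_{ij}\ge c$ for all $(i,j)\in E$, and we put
$$\ell(M,E)=\max_i\sum_{j\notin E(i)}M_{ij}.$$
The matrix is *supported on* $E$ if $\ell(M,E)=0$. Directly from the definitions,
$$M\ge cE,\ M'\ge c'E'\ \Rightarrow\ MM'\ge cc'EE',\qquad \ell(MM',EE')\le\ell(M,E)+\ell(M',E').\tag{1}$$

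Let $\mathcal H(x)=\max_ix_i-\min_ix_i$, and define
$$\mu_Z(M)=\tfrac12\max_{i,k\in Z}\sum_j|M_{ij}-M_{kj}|,\qquad \mu=\mu_V.$$
It is classical [19] that $\mathcal H(Mx)\le\mu(M)\mathcal H(x)$, that $\mu$ is submultiplicative, and that $\mu(M)\le1-c$ if some column of $M$ has all entries at least $c$. For a graph $U$, put
$$\delta_U(M)=\max\Big\{\max_i\sum_{j\notin R(U)}M_{ij},\ \max_Z\mu_Z(M)\Big\},$$
where $Z$ runs over the root classes of $U$. Both $\mu$ and $\delta_U$ are convex and take values in $[0,1]$.

*Notations:* $|\cdot|$ is the maximum norm of a vector, and $\mathbf 1_S$ is the indicator vector of $S$. The letters $c$ and $C$ denote positive constants that may change between statements.

## 3 Problem Statement and Main Results

### 3.1 Network, Dynamics and Assumptions

A *network* is a collection of nonnegative, locally integrable weights $a_{ij}(t)$, $i\neq j$. The agents follow
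$$\dot x_i=\sum_{j\ne i}a_{ij}(t)(x_j-x_i)+w_i(t),\qquad i\in V,\tag{2}$$
with a locally integrable disturbance $w$. Solutions are understood in the sense of Carathéodory, and $\Phi(t,s)$ is the transition matrix. The *persistent graph* consists of the arcs $e$ with $\int_0^\infty a_e=\infty$.

Let $\mathcal Q$ be a family of loop-free graphs that contains the empty graph. We consider two alternative ways in which a network may be built from $\mathcal Q$.

**A1.** *(Integral Weights)* There are $K\ge1$, times $0=t_0<t_1<\cdots\to\infty$ and numbers $u_G^p\in[0,1]$, $G\in\mathcal Q$, such that for all $p$ and all arcs $e$,
$$K^{-1}\max_{G\ni e}u^p_G\ \le\ \bar a^p_e:=\int_{t_p}^{t_{p+1}}a_e(t)\,dt\ \le\ K\max_{G\ni e}u_G^p.$$
An empty maximum is zero.

**A2.** *(Dwell Time)* A graph $G_{\sigma(t)}\in\mathcal Q$ is active at time $t$, and every interval of constancy of $\sigma$ has length at least $\tau_D>0$. The weights lie in $[a_*,a^*]$ on the active graph and vanish elsewhere. The time unit is chosen so that $0<a_*\le1\le a^*$.

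Under A1 the graphs may act together, with arbitrarily small intensities, and the intervals may be arbitrarily long. Replacing $\mathcal Q$ by the family of all unions of its members does not change the networks satisfying A1. Under A1 we therefore **always take $\mathcal Q$ closed under unions**.

A *schedule* is a finite or infinite succession of graphs from $\mathcal Q$, each applied with unit weights for a positive time. An infinite schedule has infinite duration and finitely many switches in bounded time. It satisfies A1 with $t_p=p$ and $K=|\mathcal Q|$.

**Remark 1.** The networks of [1] satisfy A1: cut each interval of constancy into pieces of length between $\tau_D$ and $2\tau_D$. Section 6 shows that the networks of [7] and [10] satisfy A1 with the family of cut-balanced graphs.

### 3.2 The Robust Consensus Problem

**Definition 1.** A network with persistent graph $U$ *obeys its persistent graph* if the following hold for $w=0$ and every $x(0)$.

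(a) The agents of each root class $Z$ of $U$ converge to a common limit $\xi_Z$.

(b) For every $i$, the distance from $x_i(t)$ to the convex hull of $\{\xi_Z:Z\subseteq U^*(i)\}$ tends to zero.

If $U$ is QSC, this is consensus. Otherwise it combines consensus in each autonomous group with containment of the followers.

Following [1], system (2) achieves *global integral robust consensus* (GIRC) if there are a $\mathcal{KL}$-function $\beta$ and a $\mathcal K$-function $\gamma$ such that all solutions satisfy
$$\mathcal H(x(t))\le\beta(\mathcal H(x(0)),t)+\int_0^t\gamma(|w(s)|)\,ds.$$

To measure communication we use a weighted form of the time-axis partition of [1]. Put $h=1/(2N^2)$ and $T_0=0$. Let $T_k\le\infty$ be the first time $t$ at which the graph
$$\Big\{e:\int_{T_{k-1}}^ta_e\ge h\Big\}$$
is QSC. We call $[T_{k-1},T_k)$ a *connectivity period* and put $J(t)=\max\{k:T_k\le t\}$, which is finite by local integrability. All $T_k$ are finite exactly when the persistent graph is QSC. Indeed, if there are infinitely many periods, one QSC graph occurs in infinitely many of them, and the converse is immediate.

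### 3.3 Main Results

For an idempotent graph $E$, define its *stabilization*
$$E^\sharp=\{(i,j)\in E:j\in R(E)\}.$$

**Definition 2.** For a family $\mathcal P$ of graphs, let $\mathcal M(\mathcal P)$ be the smallest set of pairs of graphs with the following properties.

1. It contains $(\emptyset,I)$, and $(G,I\cup G)$ for every $G\in\mathcal P$.
2. With $(U,E)$ and $(U',E')$ it contains their product $(U\cup U',EE')$.
3. With $(U,E)$, where $E$ is idempotent, it contains $(U,E^\sharp)$.

The family is *faithful* if $r(E)=r(U)$ for every $(U,E)\in\mathcal M(\mathcal P)$ with $E$ idempotent.

Informally, $U$ records the arcs that have been used, and $E$ records the influences that have not become negligible. There are at most $4^{N^2}$ pairs, so faithfulness is decided by a finite computation that involves no weights.

**Theorem 1.** *For a family $\mathcal Q$ closed under unions, the following are equivalent.*

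*(i) $\mathcal Q$ is faithful.*

*(ii) Every network satisfying A1 obeys its persistent graph.*

*(iii) Every infinite schedule obeys its persistent graph.*

With a dwell time, the same test is applied to $\mathcal Q^+=\{G^+:G\in\mathcal Q\}$.

**Theorem 2.** *For any family $\mathcal Q$ and any constants in A2, the following are equivalent.*

*(i) $\mathcal Q^+$ is faithful.*

*(ii) Every network satisfying A2 obeys its persistent graph.*

*(iii) Every infinite schedule with dwell time $\tau_D$ obeys its persistent graph.*

*If they fail, then for some $C$ and $d$ there is a counterexample to (iii) in which every persistent arc appears in every window $[t,\,t+C\log^d(t+2)]$.*

For faithful families, the balance between noise and communication can be stated exactly.

**Theorem 3.** *Suppose that A1 holds with $\mathcal Q$ faithful, or that A2 holds with $\mathcal Q^+$ faithful. There are $C$ and $\lambda\in(0,1)$, depending only on $N$, $\mathcal Q$ and the constants of the assumption, with the following properties.*

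*(a) Every solution satisfies*
$$\mathcal H(x(t))\le C\lambda^{J(t)}\mathcal H(x(0))+C\int_0^t\lambda^{J(t)-J(s)}|w(s)|\,ds.\tag{3}$$

*(b) GIRC is achieved if and only if the persistent graph is QSC.*

*(c) Let the persistent graph be QSC, let $b\ge0$ be locally integrable, and put $B_k=\int_{T_{k-1}}^{T_k}b$. Then $\mathcal H(x(t))\to0$ for all $x(0)$ and all $|w|\le b$ if and only if $B_k\to0$. Moreover, for $x(0)=0$,*
$$\sup_kB_k\ \le\ \sup_{|w|\le b}\ \sup_t\mathcal H(x(t))\ \le\ C\sup_kB_k.$$

For families that extend the bidirectional setting, faithfulness is needed even for plain consensus. Let $\gamma_{\mathcal Q}(T)$ be the supremum of $\mathcal H(x(t))$ for $x(0)=0$, $|w|\le1$ and $t\ge0$, over all networks satisfying A2 whose joint graph on every window of length $T$ is QSC.

**Theorem 4.** *Suppose that $\mathcal Q$ contains all two-way links.*

*(a) A QSC persistent graph implies consensus (with $w=0$) for all networks satisfying A1 if and only if $\mathcal Q$ is faithful. The same holds for A2 with $\mathcal Q^+$ in place of $\mathcal Q$.*

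*(b) If $\mathcal Q^+$ is faithful, then $\gamma_{\mathcal Q}(T)\le CT$ for $T\ge\tau_D$. Otherwise there are $c>0$ and $d\ge1$ such that $\gamma_{\mathcal Q}(T)\ge\exp(cT^{1/d})$ for all large $T$.*

**Example 1.** The family $\{\emptyset,G\}$, which corresponds to arc-balance on $G$, is faithful by Theorem 1, since its schedules are time-invariant systems with pauses.

The family of all subgraphs of an acyclic graph is also faithful. For this family, the three rules preserve the property that $E(i)=\{i\}$ only if $U(i)=\emptyset$, and all root classes are singletons. A follower may then oscillate forever between two leaders. Thus faithfulness does not require the trajectories to converge.

**Example 2.** Let $G=\{(1,2),(2,3)\}$, $G'=\{(2,1)\}$ and $\mathcal Q=\{\emptyset,G,G',G\cup G'\}$. The graph
$$(I\cup G)(I\cup G')^\sharp=\{(1,1),(2,1),(2,3),(3,3)\}$$
is idempotent and has two root classes, whereas $G\cup G'$ has one. So $\mathcal Q$ is not faithful.

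In $\mathcal M(\mathcal Q^+)$, every pair whose first component has an arc ending at $3$ satisfies $V\times\{3\}\subseteq E$. The remaining pairs are generated by $G'$ alone. So $\mathcal Q^+$ is faithful, and the dwell time changes the answer.

## 4 Convergence: Faithful Families

### 4.1 Key Lemmas

We first record the structure of idempotent pairs.

**Lemma 1.** *Let $(U,E)\in\mathcal M(\mathcal P)$. Then $E\subseteq U^*$ and every $E(i)$ is nonempty. If $E$ is idempotent, the following hold.*

*(a) Every $E(i)$ is closed in $E$, and $E(i)=A$ when $i$ lies in a root class $A$ of $E$. Every root class of $U$ contains a root class of $E$.*

*(b) If $r(E)=r(U)$, each root class $Z$ of $U$ contains exactly one root class $Z_E$ of $E$. There are no others, and $Z\times Z_E\subseteq E$.*

*(c) If a stochastic matrix $M$ satisfies $\ell(M,E)\le\frac14$ and $\delta_U(M)\le\frac14$, then $r(E)=r(U)$.*

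*Proof.* If $E$ is idempotent, then $E(E(i))=E(i)$. So $E(i)$ is closed, and it contains a root class when it is nonempty. The first assertion now follows by induction over the three rules. In particular, sets closed in $U$ are closed in $E$. Together with the minimality of root classes, this gives (a).

In (b), uniqueness and the absence of other classes follow by counting. For $i\in Z$, the closed set $E(i)\subseteq Z$ contains a root class of $E$, which must be $Z_E$.

For (c), let $A$ be a root class of $E$. A row of $M$ indexed in $A$ has mass at least $\frac34$ on $A$ and at least $\frac34$ on $R(U)$. Hence $A$ meets, and so lies in, a root class $Z$ of $U$. Two root classes of $E$ inside the same $Z$ would give $\mu_Z(M)\ge\frac12$. $\square$

Fix a faithful family $\mathcal P$ and $\alpha\in(0,1]$. An *$\alpha$-step of type* $G\in\mathcal P$ is a stochastic matrix $M\ge\alpha(I\cup G)$ supported on $G^*$. A *word* is a finite product of $\alpha$-steps, and its type is the union of their types. A word whose type lies in $U$ is supported on $U^*$.

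There is an integer $n_0$ such that every sequence of $n_0$ elements of $\mathcal M(\mathcal P)$ contains a nonempty block of consecutive terms with idempotent product. To see this, color each pair $0\le p<q\le n_0$ by the product of terms $p+1,\dots,q$. Ramsey's theorem gives a monochromatic triangle when $n_0$ is large.

The next lemma is the core of the argument. Its constant does not depend on the length of the word.

**Lemma 2.** *There is $c>0$ such that every word $W$ of type $U$ satisfies $W\ge cE$ for some $(U,E)\in\mathcal M(\mathcal P)$.*

*Proof.* We use induction on the number of arcs of $U$. If $U=\emptyset$, then $W$ is the identity. Let $U\neq\emptyset$, and suppose that $c'\le1$ works for all types with fewer arcs.

Cut $W$ from the left into *rounds*, each a shortest subword of type $U$, and a remainder of smaller type. A round is a word of smaller type followed by one step. By (1), the assertion holds with constant $\alpha c'$ for each round and for the remainder. If there are at most $2n_0$ rounds, it holds for $W$ with $c=(\alpha c')^{2n_0+1}$.

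Otherwise, apply the definition of $n_0$ to the first $n_0$ rounds and to the last $n_0$ rounds. This gives
$$W=Y_1X_1W'X_2Y_2,\qquad X_1\ge c_1E_1,\quad X_2\ge c_2E_2,$$
where $(U,E_1)$ and $(U,E_2)$ are idempotent pairs in $\mathcal M(\mathcal P)$. The factors other than $W'$ consist of at most $2n_0$ rounds and the remainder, and $c_1,c_2$ are the corresponding powers of $\alpha c'$. We claim that
$$X_1W'X_2\ge c_1c_2\,E_1^\sharp E_2^\sharp.\tag{4}$$

Let $(i,k)\in E_1^\sharp$ and $(k,j)\in E_2^\sharp$. By faithfulness and Lemma 1(b), $k$ lies in a root class $Z$ of $U$, and $j\in Z_{E_2}$. Row $k$ of $W'$ has all its mass on $Z$, and $Z\times Z_{E_2}\subseteq E_2$. Therefore
$$(X_1W'X_2)_{ij}\ge(X_1)_{ik}\sum_{l\in Z}W'_{kl}(X_2)_{lj}\ge c_1c_2.$$
This proves (4). Since $(U,E_1^\sharp E_2^\sharp)\in\mathcal M(\mathcal P)$, multiplying by $Y_1$ and $Y_2$ gives the assertion, again with $c=(\alpha c')^{2n_0+1}$. $\square$

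**Lemma 3.** *(a) There is $c>0$ such that $\mu(W)\le1-c$ whenever $W$ is a product of $n_0$ words of QSC type.*

*(b) Let $M_1,M_2,\dots$ be $\alpha$-steps whose types lie in $U$, with every arc of $U$ occurring infinitely often. Then $\delta_U(M_n\cdots M_1)\to0$.*

*Proof.* By Lemma 2, a product of $n_0$ words has a factor $X\ge cE$, where $(U',E)$ is an idempotent pair and $U'$ is a union of one or more of their types. Here $c$ depends only on $\mathcal P$ and $\alpha$.

In (a), $r(E)=r(U')=1$. The root class of $E$ lies in every $E(i)$, so $X$ has a column with all entries at least $c$.

In (b), take $n_0$ words of type $U$. By Lemma 1(b), each row of $X$ has mass at least $c$ on $R(U)$, and each block $Z\times Z$ has a column with all entries at least $c$. The number of disjoint such factors in $M_n\cdots M_1$ tends to infinity.

All factors are supported on $U^*$. Hence the diagonal blocks of the product indexed by $Z$ or by $V\setminus R(U)$ are the products of the corresponding blocks. Each factor $X$ contracts $\mu$ on the former, and the maximal row sum on the latter, by the factor $1-c$. $\square$

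### 4.2 Random Representation

Fix $s\le t$, and write $\bar a_{ij}=\int_s^ta_{ij}$ and $\Phi=\Phi(t,s)$. Let $\Lambda\ge\max_i\sum_j\bar a_{ij}$. The matrix $\Phi$ is stochastic, and variation of constants gives
$$\Phi_{ii}\ge e^{-\Lambda},\qquad \Phi_{ij}\ge e^{-2\Lambda}\bar a_{ij}.\tag{5}$$
For the solution starting from $\mathbf 1_{V\setminus S}$, the derivative of $\max_{k\in S}x_k$ is at most $\sum_{k\in S,\,l\notin S}a_{kl}$ almost everywhere. Hence
$$\sum_{j\notin S}\Phi_{ij}\le\sum_{k\in S,\ l\notin S}\bar a_{kl}\qquad(i\in S).\tag{6}$$
Sampling estimates of this kind are also used in [10].

**Lemma 4.** *Under A1 there are $\alpha,\kappa>0$, depending only on $N$, $K$ and $|\mathcal Q|$, with the following property. For each $p$ there is a random $\alpha$-step $M_p$, of random type $F_p\in\mathcal Q$, such that*
$$\mathbb E M_p=\Phi(t_{p+1},t_p),\qquad \kappa^{-1}\bar a_e^p\le\mathbb P(e\in F_p)\le\kappa\bar a^p_e\quad\text{for all }e.$$

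*Proof.* Omit the index $p$. List the graphs of positive intensity as $G_1,\dots,G_m$, with $u_1\ge\dots\ge u_m$. Put $U_l=G_1\cup\dots\cup G_l\in\mathcal Q$ and $U_0=\emptyset$. Define
$$\Lambda=NK,\qquad B=N^2K,\qquad\theta=\frac{e^{-2\Lambda}}{K|\mathcal Q|},\qquad\eta=\frac{e^{-\Lambda}}{4NB|\mathcal Q|}.$$

*Step 1.* By (6), $\Phi$ is supported on $U_m^*$. For $(i,j)\in U_m^*$ with $i\ne j$, let $l(i,j)$ be the least $l$ with $(i,j)\in U_l^*$. Applying (6) to $S=U_{l(i,j)-1}^*(i)$ gives $\Phi_{ij}\le Bu_{l(i,j)}$. By (5), $\Phi_{ij}\ge m\theta u_l$ whenever $(i,j)\in U_l$.

We can therefore split $\Phi_{ij}=\sum_l\Gamma^l_{ij}$ into nonnegative parts. Give $\theta u_l$ to every $l$ with $(i,j)\in U_l$, and add the rest to the part with index $l(i,j)$. Choose the diagonal of $\Gamma^l$ so that its rows sum to zero. Then $\Phi=\mathrm{Id}+\sum_l\Gamma^l$. The off-diagonal entries of $\Gamma^l$ are at most $Bu_l$, are at least $\theta u_l$ on $U_l$, and vanish outside $U_l^*$.

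*Step 2.* Let $k\ge0$ be the number of indices with $u_l\ge\eta$. For $l>k$ put $q_l=2NBu_l$, and let $q=\sum_{l>k}q_l\le e^{-\Lambda}/2$. Define
$$M^k=\mathrm{Id}+\frac1{1-q}\sum_{l\le k}\Gamma^l,\qquad M^l=\mathrm{Id}+\frac{\Gamma^l}{q_l}\quad(l>k).$$
Then $\Phi=(1-q)M^k+\sum_{l>k}q_lM^l$.

For $l>k$, the diagonal entries of $M^l$ lie in $[\frac12,1]$, and its entries on $U_l$ are at least $\theta/(2NB)$. The entries of $M^k$ on $U_k$ are at least $\theta\eta$, and
$$(1-q)M^k_{ii}\ge\Phi_{ii}-q\ge e^{-\Lambda}/2.$$
So each $M^l$ with $l\ge k$ is an $\alpha$-step of type $U_l$, for a fixed $\alpha$.

*Step 3.* Choose $M^k$ with probability $1-q$, and $M^l$ with probability $q_l$. Let $l$ be the first index with $e\in G_l$. The chosen type contains $e$ with probability $1$ if $l\le k$, and with probability $\sum_{l'\ge l}q_{l'}$ otherwise. Both numbers lie in $[u_l,u_l/\eta]$, while $\bar a_e\in[u_l/K,Ku_l]$. If there is no such index, both the probability and $\bar a_e$ vanish. Take $\kappa=K/\eta$. $\square$

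Under A2 no randomization is needed. Cut the intervals of constancy into pieces $[t_p,t_{p+1}]$ of length between $\tau_D$ and $2\tau_D$. On a piece with graph $G$, apply (5) to $N$ equal subintervals and use $(I\cup G)^N=G^*$. With (6), this shows that $M_p=\Phi(t_{p+1},t_p)$ is an $\alpha$-step of type $F_p=G^+$, for a fixed $\alpha$.

In both cases, taking the $M_p$ independent gives
$$\Phi(t_q,t_p)=\mathbb E[M_{q-1}\cdots M_p],\qquad\mathbb P(e\in F_p)\ge\bar a_e^p/\kappa,\tag{7}$$
where $\kappa=2\tau_Da^*$ under A2. Let $U$ be the persistent graph. The graph
$$U'=\Big\{e:\sum_p\mathbb P(e\in F_p)=\infty\Big\}$$
satisfies $U\subseteq U'\subseteq U^*$, so it has the same closed sets as $U$.

### 4.3 Proof of Theorems 1 and 2: Sufficiency

We prove (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is immediate.

By the Borel–Cantelli lemmas, almost surely every arc of $U'$ belongs to infinitely many $F_q$. Also, the probability $\pi_p$ that $F_q\not\subseteq U'$ for some $q\ge p$ tends to zero. Lemma 3(b), (7), convexity and bounded convergence give
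$$\limsup_{q\to\infty}\delta_U(\Phi(t_q,t_p))\le\pi_p.\tag{8}$$

Let $w=0$, and assume without loss of generality that $x(0)\in[0,1]^N$. Put $\rho(s)=\sum_{e\notin U}\int_s^\infty a_e$, which tends to zero. By (6), if $S$ is closed in $U$, $i\in S$ and $t\ge s$, then
$$\min_{j\in S}x_j(s)-\rho(s)\le x_i(t)\le\max_{j\in S}x_j(s)+\rho(s).\tag{9}$$
For a root class $Z$, this shows that $\max_Zx$ and $\min_Zx$ converge. Their difference at time $t_q$ is at most $\mu_Z(\Phi(t_q,t_p))$. By (8) the two limits agree, which is part (a) of Definition 1.

Now fix $i$ and let $S=U^*(i)$. As $q\to\infty$, row $i$ of $\Phi(t_q,t_p)$ has mass at most $\rho(t_p)+\pi_p+o(1)$ outside $S\cap R(U)$. For large $p$, each $x_j(t_p)$ with $j\in S\cap R(U)$ is close to some $\xi_Z$ with $Z\subseteq S$. This proves part (b) along the times $t_q$. It extends to all times by (9), because $U^*(j)\subseteq S$ for $j\in S$. $\square$

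### 4.4 Proof of Theorem 3

*Step 1.* We first show that a fixed number of periods gives a fixed contraction. Choose $L$ with $n_0N^2e^{-L/\kappa}\le\frac12$, and put
$$n_1=2^{N^2}\lceil(L+2\kappa)/h\rceil,\qquad n=n_0n_1.$$

In a span of $n_1$ consecutive finite periods, one QSC graph occurs in at least $(L+2\kappa)/h$ of them. Each of its arcs receives weight at least $L+2\kappa$ in the span. By (7) we have $\bar a^p_e\le\kappa$, and at most two pieces $[t_p,t_{p+1}]$ are cut by the ends of the span. So each such arc receives weight at least $L$ on pieces lying entirely in the span. The probability that it is missing from all their types is at most $e^{-L/\kappa}$.

Suppose that $T_{k+n}<\infty$. With probability at least $\frac12$, the random product over the pieces inside $[T_k,T_{k+n}]$ is then a product of $n_0$ words of QSC type. Lemma 3(a), convexity and submultiplicativity give
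$$\mu(\Phi(T_{k+n},T_k))\le1-c/2.$$
Hence $\mu(\Phi(t,s))\le C\lambda^{J(t)-J(s)}$ with $\lambda=(1-c/2)^{1/n}$. Variation of constants and $\mathcal H(w)\le2|w|$ give (3).

If the persistent graph is QSC, then $J(t)\to\infty$, and (3) gives GIRC. For $|w|\le b$, the integral in (3) is at most
$$\sum_{k\le J(t)+1}\lambda^{J(t)-k+1}B_k.$$
This proves the sufficiency and the upper bound in (c).

*Step 2.* We turn to the converses. Let $T_{k-1}<\infty$. By the minimality of $T_k$, the graph of arcs with $\int_{T_{k-1}}^{T_k}a_e>h$ is not QSC. It therefore has disjoint nonempty closed sets $S$ and $S'$. The arcs leaving $S$ or $S'$ have total weight at most $N^2h=\frac12$ during the period.

Put $y=\mathbf 1_S-\mathbf 1_{S'}$, and take $i\in S$ and $j\in S'$. By (6),
$$(\Phi(t,s)y)_i-(\Phi(t,s)y)_j\ge1\qquad\text{for finite }s,t\text{ with }T_{k-1}\le s\le t\le T_k.\tag{10}$$

If $T_k=\infty$, the undisturbed solution with $x(T_{k-1})=y$ does not reach consensus. Such a solution exists because $\Phi$ is invertible. This completes (b).

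If $T_k<\infty$, compare the disturbances $+b(t)y$ and $-b(t)y$ on the period, starting from the same state. By (10), the resulting values of $x_i(T_k)-x_j(T_k)$ differ by at least $2B_k$. One sign therefore gives $\mathcal H(x(T_k))\ge B_k$. Choosing the signs successively yields a single disturbance with this property for all $k$. This completes (c). $\square$

## 5 Loss of Convergence: Unfaithful Families

Call an infinite schedule *pure* if every arc that it uses is persistent. Suppose that a pure schedule obeys its persistent graph $U$. Then
$$\delta_U(\Phi(t,0))\to0.\tag{11}$$
Indeed, Definition 1(a) applied to the unit vectors gives $\mu_Z\to0$. For $x(0)=\mathbf 1_{V\setminus R(U)}$ all limits $\xi_Z$ vanish, so $x(t)\to0$ by Definition 1(b).

### 5.1 Proof of Theorem 1: Necessity

The implication (iii)$\Rightarrow$(i) follows from the next lemma. Its proof uses the assumed convergence to realize each stabilization.

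**Lemma 5.** *If every pure schedule satisfies (11), then $\mathcal Q$ is faithful.*

*Proof.* Call $(U,E)\in\mathcal M(\mathcal Q)$ *realizable* if there is $C$ with the following property. For every $\varepsilon\in(0,1]$, some finite schedule uses only arcs of $U$, uses each of them for a total time at least $\varepsilon$, and has a transition matrix $\Phi$ with $\ell(\Phi,E)\le C\varepsilon^2$.

The pair $(\emptyset,I)$ is realizable. For $(G,I\cup G)$, apply $G$ for time $\varepsilon$. The associated Markov chain jumps at rate at most $N$, and a transition outside $I\cup G$ requires two jumps. Hence $\ell\le N^2\varepsilon^2$. Products of realizable pairs are realizable by (1).

Let $(U,E)$ be realizable, with $E$ idempotent and $U\ne\emptyset$. Fix $\eta\in(0,1]$, and run its schedules with $\varepsilon=\eta/k$ for $k=1,2,\dots$. Since the harmonic series diverges, the result is a pure schedule with persistent graph $U$. By (1), at every junction time,
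$$\ell(\Phi(t,0),E)\le C\eta^2\sum_kk^{-2}\le2C\eta^2.$$
Combine this with (11). For every $\zeta>0$ we obtain a finite schedule that uses exactly the arcs of $U$, each for time at least $1$, and whose matrix $\Psi$ satisfies
$$\ell(\Psi,E)\le\zeta,\qquad\delta_U(\Psi)\le\zeta.$$
Lemma 1(c) gives $r(E)=r(U)$.

Row $i$ of $\Psi$ has mass at least $1-2\zeta$ on $E(i)\cap R(U)$. Let $k$ belong to this set, and let $Z$ be its root class in $U$. Comparing row $k$ with a row indexed in $Z_E$ shows that row $k$ has mass at least $1-2\zeta$ on $Z_E$. Moreover, $Z_E\subseteq E(k)\subseteq E(i)$, so $Z_E\subseteq E^\sharp(i)$. Therefore
$$\ell(\Psi^2,E^\sharp)\le4\zeta,$$
and $(U,E^\sharp)$ is realizable.

Thus every pair is realizable, and every idempotent pair satisfies $r(E)=r(U)$. $\square$

### 5.2 Proof of Theorem 2: Necessity

With a dwell time, every pair can be realized with exponential accuracy in polynomial time.

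**Lemma 6.** *For each $(U,E)\in\mathcal M(\mathcal Q^+)$ there are $c\in(0,1]$, $d\ge1$ and a subfamily $\mathcal Q'\subseteq\mathcal Q$ with $(\bigcup\mathcal Q')^*=U^*$ such that the following holds. For every large $n$, some schedule with dwell time $\tau_D$ uses exactly the graphs of $\mathcal Q'$, lasts at most $n^d/c$, and satisfies*
$$\Phi\ge cE,\qquad\ell(\Phi,E)\le e^{-n}.$$

*Proof.* For $(\emptyset,I)$, take the empty schedule. For $(G^+,G^*)$, apply $G$ for time $\tau_D$. For a product, use the two schedules with parameter $n+1$, and apply (1).

For a stabilization, let $\Psi$ be the matrix for $(U,E)$ with parameter $2n$. Repeat its schedule $m=\lceil2n/c\rceil$ times. Form a stochastic matrix $\tilde\Psi$ by moving the mass outside $E$ in each row to an entry in $E$. In the maximal row sum norm,
$$\|\Psi^m-\tilde\Psi^m\|\le2me^{-2n}.$$

The matrix $\tilde\Psi^m$ is supported on $E$. Each row of $\tilde\Psi$ has mass at least $c$ on the closed set $R(E)$. Hence
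$$\ell(\tilde\Psi^m,E^\sharp)\le(1-c)^m\le e^{-2n}.$$
If $(i,j)\in E^\sharp$, the first step from $i$ enters the root class of $j$ with probability at least $c$. By Lemma 1(a), the last step from this class reaches $j$ with probability at least $c$. So $\tilde\Psi^m\ge c^2E^\sharp$.

For large $n$ it follows that $\Psi^m\ge\frac12c^2E^\sharp$ and $\ell(\Psi^m,E^\sharp)\le e^{-n}$. The duration is $O(n^{d+1})$. $\square$

Suppose that $\mathcal Q^+$ is not faithful, and take an idempotent pair with $r(E)\ne r(U)$. Then $U\neq\emptyset$. Run the schedules of Lemma 6 with parameters $n=\nu+\lceil2\log k\rceil$, $k=1,2,\dots$, where $\nu$ is a large integer. The result is pure, and its persistent graph has the same closed sets as $U$.

At all junction times, $\ell(\Phi(t,0),E)\le2e^{-\nu}\le\frac14$. By Lemma 1(c), $\delta_U(\Phi(t,0))>\frac14$ at these times. So (11) fails, and hence (iii) fails.

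The $k$th block starts no earlier than $(k-1)\tau_D$, lasts $O(\log^d(k+1))$, and uses all persistent arcs. This proves the last assertion of Theorem 2. $\square$

### 5.3 Proof of Theorem 4

Sufficiency in (a) is contained in Theorems 1 and 2.

*Step 1.* We prove necessity under A1. Assume that every infinite schedule with QSC persistent graph reaches consensus. By Lemma 5, it suffices to verify (11) for a pure schedule with an arbitrary persistent graph $U$. Write $R=R(U)$.

Start from $\mathbf 1_{V\setminus R}$. At each integer time, insert a unit interval on which all two-way links within $R$ are active and no other arcs. The insertions do not change the state, which is zero on $R$. The new persistent graph is QSC, so $x(t)\to0$.

Next fix a root class $Z$ and any initial values on it. Then $\max_Zx$ decreases to a limit $\bar\xi$, and $\min_Zx$ increases to a limit $\underline\xi$. Start the agents of $R\setminus Z$ at $\bar\xi$, where they remain. Given $\eta>0$, choose $i\in Z$ and times $s_k\to\infty$ such that
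$$x_i(s_k)=\max_Zx(s_k),\qquad\sum_k\big(x_i(s_k)-\bar\xi\big)\le\eta.$$

At each $s_k$, insert the two-way links between $i$ and $R\setminus Z$ for unit time. Applied to the original state $x(s_k)$, this insertion causes a change of at most $x_i(s_k)-\bar\xi$. Stochastic matrices are nonexpansive, so the new solution stays within $\eta$ of the old one at corresponding times. The new persistent graph is QSC, and hence $\bar\xi-\underline\xi\le2\eta$. Since $\eta$ is arbitrary, (11) follows.

*Step 2.* We prove necessity under A2. Take an idempotent pair $(U,E)\in\mathcal M(\mathcal Q^+)$ with $r(E)>r(U)$. One of two cases occurs.

- Some root class $A$ of $E$ is disjoint from $R(U)$. Put $A'=R(U)$, and multiply the pair by the generators of all two-way links within $A'$.
- Two root classes $A_0$ and $A'$ of $E$ lie in one root class $Z$ of $U$. Put $A=A_0\cup(R(U)\setminus Z)$, and multiply by the generators of all two-way links within $A$.

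In either case we obtain a pair $(\hat U,\hat E)$ with $\hat U$ QSC, for which $A$ and $A'$ are disjoint, nonempty and closed in $\hat E$. Run its schedules from Lemma 6 with parameters satisfying $\sum e^{-n}\le\frac14$. The solution with $y(0)=\mathbf 1_A$ is at least $\frac34$ on $A$ and at most $\frac14$ on $A'$ at all junction times. The persistent graph is QSC, so (a) is proved.

*Step 3.* For the lower bound in (b), use the same pair with $n=\lfloor(cT/2)^{1/d}\rfloor$, and repeat this one schedule periodically. Its period $P$ lies in $[\tau_D,T/2]$, so every window of length $T$ has a QSC joint graph. After $m=\lfloor e^n/4\rfloor$ periods, the undisturbed solution with $y(0)=\mathbf 1_A$ still satisfies $\mathcal H(y(mP))\ge\frac12$.

The function $x(t)=ty(t)$ solves (2) with $x(0)=0$ and $w=y$, and $|w|\le1$. Therefore
$$\gamma_{\mathcal Q}(T)\ge\mathcal H(x(mP))\ge m\tau_D/2,$$
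which is the required bound after decreasing $c$.

*Step 4.* Finally, let $\mathcal Q^+$ be faithful and $T\ge\tau_D$. In every interval of length $T+2\tau_D$, each arc of some QSC graph is active for time at least $\tau_D$. By the pigeonhole principle, each connectivity period has length at most
$$3T\cdot2^{N^2}\lceil h/(a_*\tau_D)\rceil.$$
Theorem 3(c) with $b=1$ gives $\gamma_{\mathcal Q}(T)\le CT$. $\square$

## 6 Application: Balance Conditions

A *balance condition* is a collection $\mathcal B$ of pairs $(X,Y)$ of sets of arcs. A network satisfies it if, for some $K\ge1$ and some partition $0=t_0<t_1<\cdots\to\infty$,
$$\bar a^p_e\le K,\qquad\sum_{f\in X}\bar a_f^p\le K\sum_{f\in Y}\bar a^p_f\qquad\text{for all }p,\ e\text{ and }(X,Y)\in\mathcal B.\tag{12}$$
If the second inequality holds for the weights at every instant, then (12) holds for a sufficiently fine partition. Type-symmetry, cut-balance and arc-balance on a fixed graph all have this form.

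Let $\mathcal Q(\mathcal B)$ consist of the graphs that meet $Y$ whenever they meet $X$, for all $(X,Y)\in\mathcal B$. This family contains the empty graph and is closed under unions.

**Proposition 1.** *A network satisfies $\mathcal B$ if and only if it satisfies A1 with $\mathcal Q(\mathcal B)$. Consequently, all networks satisfying $\mathcal B$ obey their persistent graphs if and only if $\mathcal Q(\mathcal B)$ is faithful.*

*Proof.* Under A1, let $e\in X$ have $\bar a_e>0$. A graph of maximal intensity among those containing $e$ also contains some $f\in Y$. Then $\bar a_e\le K^2\bar a_f$, which gives (12) with another constant.

Conversely, assume (12), and put $\theta=2KN^2$. If $\bar a_e>0$, one of the intervals
$$[\theta^{-k-1}\bar a_e,\ \theta^{-k}\bar a_e),\qquad0\le k\le N^2,$$
contains no weight $\bar a_f$. Let $s$ be its right endpoint, and let $G_e=\{f:\bar a_f\ge s\}$. If $G_e$ met $X$ but not $Y$, then (12) would give $s\le KN^2s/\theta=s/2$. Hence $e\in G_e\in\mathcal Q(\mathcal B)$.

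For nonempty $G$, put $u_G=K^{-1}\min_{f\in G}\bar a_f$. Then
$$\theta^{-N^2}\bar a_e/K\le\max_{G\ni e}u_G\le\bar a_e/K,$$
which is A1 with another constant. The last assertion is Theorem 1. $\square$

We now determine which of the cut-balance inequalities can be omitted. Let $\mathcal S$ be a collection of nonempty subsets of $V$ that is closed under taking supersets. Consider the balance condition
$$\sum_{i\notin S,\ j\in S}\bar a^p_{ij}\ \le\ K\sum_{i\in S,\ j\notin S}\bar a_{ij}^p\qquad\text{for all }S\notin\mathcal S.\tag{13}$$
The groups in $\mathcal S$ may influence the other agents without being influenced in return. The case $\mathcal S=\emptyset$ is the assumption of [10].

**Theorem 5.** *All networks satisfying the balance condition (13) obey their persistent graphs if and only if any two disjoint members of $\mathcal S$ are complementary. In that case Theorem 3 applies to them. Otherwise, one of them has a QSC persistent graph and fails to reach consensus.*

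*Proof.* The associated family $\mathcal Q$ consists of the graphs in which no arc enters a closed set outside $\mathcal S$. It contains all two-way links. By Proposition 1 and Theorem 4(a), we only need to decide when it is faithful.

(Sufficiency.) We show that every $(U,E)\in\mathcal M(\mathcal Q)$ has the following two properties.

- (P1) For every $S$, either $E(S)\in\mathcal S$ or $E(S)\supseteq S\cup U(S)$.
- (P2) If $S,S'\in\mathcal S$ and $E(S)\cap E(S')=\emptyset$, then $S$ and $S'$ are closed in $U$.

Note that (P1) implies $E(S)\in\mathcal S$ for all $S\in\mathcal S$. For a generator, (P1) is clear. In (P2), the sets $S$ and $S'$ are then complementary, and an arc between them would make their images meet.

Consider a product $(U\cup U',EE')$. Applying (P1) first to $S$ and then to $E(S)$ gives (P1) for the product. In (P2), the sets $E(S)$ and $E(S')$ are disjoint, because no $E'(i)$ is empty. So $S$ and $S'$ are disjoint and closed in $U$. The sets $E(S)\subseteq S$ and $E(S')\subseteq S'$ are disjoint members of $\mathcal S$, hence complementary, hence equal to $S$ and $S'$. Now (P2) for $E'$ shows that $S$ and $S'$ are also closed in $U'$.

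Finally, let $E$ be idempotent and satisfy (P1) and (P2). Call a root class of $E$ *isolated* if no arc of $U$ enters or leaves it. A root class outside $\mathcal S$ is closed in $U$ by (P1), and is isolated because $U\in\mathcal Q$. If two root classes belong to $\mathcal S$, they are complementary, and both are isolated by (P2). Thus at most one root class is not isolated, and that class belongs to $\mathcal S$.

Let $L$ be the union of the isolated classes, each of which is a root class of $U$. The set $V\setminus L$ is closed in $U$. If it is nonempty, it contains exactly one root class of $E$, and hence exactly one of $U$ by Lemma 1(a). This proves $r(E)=r(U)$.

If $S\subseteq L$, then $E^\sharp(S)=E(S)$. Otherwise $E^\sharp(S)$ contains the non-isolated class and belongs to $\mathcal S$. So (P1) holds for $E^\sharp$. If $E(S)\cap E(S')$ is nonempty, this closed set contains a root class, and so $E^\sharp(S)$ meets $E^\sharp(S')$. Hence (P2) also holds for $E^\sharp$. This completes the induction and proves faithfulness.

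(Necessity.) Let $S,S'\in\mathcal S$ be disjoint, and let $z\notin S\cup S'$. We follow the idea of the example in [5], in which one agent moves between two groups. Let $G$ consist of all arcs between distinct nodes from $S\cup\{z\}$ to $S$. A closed set entered by an arc of $G$ contains $S$, so $G\in\mathcal Q$. Let $D$ be a two-way link between $z$ and a node of $S$. Define $G'$ and $D'$ in the same way for $S'$.

Both $S$ and $S'$ are closed in
$$E=(I\cup D)(I\cup G)^\sharp(I\cup D')(I\cup G')^\sharp.$$
An idempotent power of $E$ therefore has two root classes inside $S\cup S'\cup\{z\}$. This set is a single root class of $D\cup G\cup D'\cup G'$. By Lemma 1(b), $\mathcal Q$ is not faithful. $\square$

**Remark 2.** Taking $\mathcal S=\{S:|S|\ge N/2\}$ shows that only strict minorities need to satisfy (13). Taking $\mathcal S=\{S:v\in S\}$ allows a distinguished agent $v$ to broadcast freely while it also takes part in balanced exchanges. For discrete time and weights bounded below, consensus in this second case is Theorem 5 of Charron-Bost [13].

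## 7 Conclusions

We characterized the families of directed graphs for which the persistent graph determines consensus and containment, both for bounded integral weights and for switching with a dwell time. For these families, and with a QSC persistent graph, robustness is governed by the amount of disturbance per connectivity period. The same finite test decides every balance condition of the form (12), and it shows that about half of the cut-balance inequalities can be dropped.

Three restrictions should be noted. The constants obtained from Ramsey's theorem are far from sharp in $N$. The ratio $K$ is fixed, so the slowly growing ratios of [9] are not covered. Finally, for families that lack some two-way links, necessity was proved for the full property of Definition 1, and not for its consensus part alone.
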